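# The Least Transport Cost of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic transport cost of Zhang, Liu and Tao measures how far one of $n$ training examples moves the law of the output hypothesis. We ask how small this cost can be for an algorithm that is required to learn. Subsampling gives order $1/n$, and worst-case stability cannot go below that order. We show that the transport cost can. For realizable binary classification at a fixed small target error, we determine its least order for every VC class. It is zero for degenerate classes, $1/(n\log n)$ for all other classes of finite Littlestone dimension, and $1/n$ for classes of infinite Littlestone dimension. The same rates hold for proper algorithms. The upper bound combines a log-uniform random sample size with an online learner that ignores the order of its examples and whose output law moves a bounded total distance. Under label noise the distinction disappears: the least cost at excess risk $\varepsilon$ is of order $d/(\varepsilon n)$ for every class of VC dimension $d$. Finally, we extend the rate $1/(n\log n)$ to realizable problems with Lipschitz losses.

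## 1 Introduction

A learning algorithm must depend on its training sample to be accurate, and it generalizes when it depends little on any single example. Zhang, Liu and Tao (2018) quantified this dependence by the *algorithmic transport cost*. They showed that it controls the generalization error, bounded it by several divergences, and proposed using such bounds to design algorithms. Their proposal raises a question in the opposite direction: **among all algorithms that reach a given accuracy, how small can the transport cost be?** In classification, the cost is also the advantage of the best test for distinguishing a training example from a fresh one. The question therefore asks how much an accurate classifier must reveal.

The natural guess is order $1/n$. An algorithm that reads a fixed number of examples has at most this cost, and one expects the output to depend on at least one example. We show that the guess is correct exactly when the class has infinite Littlestone dimension. Our contributions are as follows.

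- For every class of Littlestone dimension $L\ge1$, we construct an algorithm with expected error $\varepsilon$ and cost at most $4M/(n\log(n\varepsilon/M))$, where $M=3L^2\log(L+1)$ and $n\ge 8M/\varepsilon$. The class may be infinite, and the cost remains $O(1/(n\log n))$ even for $\varepsilon=n^{-0.99}$.
- We prove lower bounds of order $1/(n\log n)$ for every non-degenerate class and of order $1/n$ for every class of infinite Littlestone dimension. This gives our main result, the classification in Theorem 5.
- We determine the least cost of agnostic learning, up to universal constants, for every VC class.
- We extend the upper bound to Lipschitz losses on totally bounded hypothesis spaces.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 bounds the transport cost by the movement of an online rule. Section 5 treats classification, Section 6 treats Lipschitz losses, and Section 7 lists what remains open.

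## 2 Related Works

### 2.1 Dependence on a Single Example

For the discrete metric, the transport cost is the total variation quantity of Alabdulmohsin (2015). Alabdulmohsin (2018) bounded it by order $\sqrt{d\log n/n}$ for empirical risk minimization with a fixed tie-breaking order. Rodríguez-Gálvez et al. (2021) developed the single-example Wasserstein bounds further, and Yeom et al. (2018) related membership advantage to generalization.

Fast rates have mainly come from compression. A stable compression scheme of size $k$ (Bousquet et al., 2020) has cost $O(k/n)$. Parallel results use conditional mutual information (Steinke and Zakynthinou, 2020; Haghifam et al., 2021; Hanneke and Wang, 2026). Voitovych et al. (2025) show that the number of traceable examples can be kept to $O(d\log^2 n)$ for VC classes and to $O(1)$ for thresholds. To our knowledge, no previous guarantee for an accurate learner is of order $o(1/n)$.

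### 2.2 Littlestone Dimension and Stability

The Littlestone dimension characterizes online learning (Littlestone, 1988) and private learning (Alon et al., 2019; Bun et al., 2020). We borrow several ideas from that literature. Our lists of candidate classifiers are a variant of the irreducible classes of Ghazi et al. (2021) and the essential hypotheses of Lyu (2025). We count them using specifying sets, as in Hegedűs (1995). The minimax passage to proper algorithms also follows Ghazi et al. The use of Ramsey's theorem against thresholds follows Alon et al. and Livni and Moran (2020).

### 2.3 Online Movement and Fingerprinting

Bounding the total movement of a point selected from nested sets is the subject of nested convex body chasing (Bubeck et al., 2020). Stopping an online learner at a uniformly random time is a standard way to obtain a batch learner. We use a log-uniform time, which is the source of the logarithmic gain. Two of our lower bounds are fingerprinting arguments with conjugate priors, in the style of Steinke and Ullman (2017).

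## 3 Problem Setup

Let $\mathcal W$ be a Polish hypothesis space with a bounded metric, and let $\ell(w,z)\ge0$ be $K$-Lipschitz in $w$. An algorithm $\mathcal A$ receives i.i.d. examples $S_n=(Z_1,\dots,Z_n)$ from a distribution $D$ and outputs $W\in\mathcal W$. The population and empirical risks are $R$ and $R_{S_n}$. Let $z=Z_I$, where $I$ is an independent uniform index. The algorithmic transport cost is
$$
\mathit{Opt}(D,\mathcal A)=\mathbb E_{z\sim D}\,\mathbb W_1(P_W,P_{W|z}),
$$
where $\mathbb W_1$ is the 1-Wasserstein distance. Theorem 1 of Zhang et al. states that $\mathbb E[R(W)-R_{S_n}(W)]\le K\cdot\mathit{Opt}(D,\mathcal A)$.

Fix a nonempty target class $\mathcal H\subseteq\mathcal W$. A distribution or sample is *realizable* if some $h\in\mathcal H$ has zero loss on it. An algorithm is *$\varepsilon$-accurate* if $\mathbb E R(W)\le\varepsilon$ for every realizable $D$. It is *proper* if it always outputs a member of $\mathcal H$.

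**Definition 1 (Least transport cost).** We set
$$
\mathsf C_n(\mathcal H,\varepsilon)=\inf_{\mathcal A\ \varepsilon\text{-accurate}}\ \ \sup_{D\ \text{realizable}}\mathit{Opt}(D,\mathcal A),
$$
and write $\mathsf C_n^{\rm pr}$ when the infimum is restricted to proper algorithms.

In binary classification, examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$ and $\ell$ is the 0–1 loss. To avoid measurability questions, $\mathcal X$ and $\mathcal H$ are countable, and an algorithm may use any countable set of classifiers as its output space. We use the discrete metric, which is the smallest metric that makes the loss 1-Lipschitz. Then $\mathbb W_1$ is the total variation distance $\mathbb{TV}$, and $\mathit{Opt}=\mathbb{TV}(P_{W,z},P_W\times D)$. Thus, for a fresh example $z'\sim D$ and any function $\varphi$ with values in $[0,1]$,
$$
|\mathbb E\varphi(W,z)-\mathbb E\varphi(W,z')|\le \mathit{Opt}(D,\mathcal A). \tag{1}
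$$

A class $V$ *shatters* a complete binary tree with points of $\mathcal X$ at its internal nodes if every branch, read as a labeled sequence, is realized by a member of $V$. The Littlestone dimension $\operatorname{Ldim}V$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}\emptyset=-1$. It is at least the VC dimension. Joining two shattered trees under a common root gives the following fact.

> **(F)** If $\operatorname{Ldim}V\le j$ and $j\ge0$, then for every $x$, at most one label $y$ satisfies $\operatorname{Ldim}\{h\in V:h(x)=y\}\ge j$.

We call $\mathcal H$ *degenerate* if no two distinct members agree at any point. Such a class has at most two members. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

## 4 Transport Guarantees via Total Movement

**Definition 2 (Order-free rule).** An *order-free rule* measurably assigns a law $Q_T$ on $\mathcal W$ to each finite unordered sample $T$. It is *$\alpha$-consistent* if, for realizable $T$, $Q_T$-almost every hypothesis has loss at most $\alpha$ on each example of $T$. It has *movement at most $M$* if every realizable sequence $z_1,\dots,z_m$ satisfies
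$$
\sum_{t=1}^m\mathbb W_1\big(Q_{\{z_1,\dots,z_{t-1}\}},\,Q_{\{z_1,\dots,z_t\}}\big)\le M .
$$

For i.i.d. examples, write $T_m=\{Z_1,\dots,Z_m\}$ and $\delta_m=\mathbb E\,\mathbb W_1(Q_{T_{m-1}},Q_{T_m})$.

**Lemma 1.** Suppose that $\mathcal A$ draws $m\in\{1,\dots,n\}$ with probability $p_m$, independently of the data, and outputs $W\sim Q_{T_m}$. Then, for every $D$,
$$
\mathit{Opt}(D,\mathcal A)\le\frac2n\sum_m p_m\,m\,\delta_m .
$$

*Proof.* Let $P_m=\mathbb E\,Q_{T_m}$, and let $P_m^z=\mathbb E\,Q_{T_{m-1}\cup\{z\}}$ for fixed $z$. By joint convexity of $\mathbb W_1$,
$$
\mathbb E_z\mathbb W_1(P_m^z,P_{m-1})\le\delta_m,\qquad \mathbb W_1(P_m,P_{m-1})\le\delta_m .
$$
Hence $\mathbb E_z\mathbb W_1(P_m^z,P_m)\le2\delta_m$. The rule treats the first $m$ examples symmetrically and ignores the others, so
$$
P_{W|z}=\sum_m p_m\Big[\frac mnP_m^z+\Big(1-\frac mn\Big)P_m\Big],\qquad P_W=\sum_m p_mP_m .
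$$
Another application of convexity proves the claim. ∎

Choosing $p_m$ proportional to $1/m$ turns the sum in Lemma 1 into a total movement.

**Theorem 1.** Suppose that an $\alpha$-consistent order-free rule has movement at most $M$. If $0<\varepsilon\le KM$ and $n\ge8KM/\varepsilon$, then some $(\alpha+\varepsilon)$-accurate algorithm satisfies
$$
\mathit{Opt}(D,\mathcal A)\le\frac{4M}{n\log\big(n\varepsilon/(KM)\big)}
$$
for every realizable $D$.

*Proof.* Put $a=\lfloor KM/\varepsilon\rfloor$, $u=n\varepsilon/(KM)$ and $\Lambda=\sum_{m=a+1}^n1/m$. Since $a+1\le2KM/\varepsilon$ and $u\ge8$,
$$
\Lambda\ge\log(u/2)\ge\max\{1,\tfrac12\log u\}.
$$
Take $p_m=1/(m\Lambda)$ for $a<m\le n$. For realizable $D$ we have $\sum_{m\ge1}\delta_m\le M$. Lemma 1 gives $\mathit{Opt}\le2M/(n\Lambda)$, which implies the stated bound.

For the risk, let $W_m\sim Q_{T_m}$. The Lipschitz property and consistency give
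$$
\mathbb E R(W_m)=\mathbb E\,\ell(W_m,Z_{m+1})\le\mathbb E\,\ell(W_{m+1},Z_{m+1})+K\delta_{m+1}\le\alpha+K\delta_{m+1}.
$$
Averaging over $m$ yields $\mathbb E R(W)\le\alpha+KM/((a+1)\Lambda)\le\alpha+\varepsilon$. ∎

**Remark 1.** The uniform laws on nonempty finite sets $F'\subseteq F$ satisfy
$$
\mathbb{TV}\big(\mathrm{Unif}(F),\mathrm{Unif}(F')\big)=1-\frac{|F'|}{|F|}\le\log\frac{|F|}{|F'|}. \tag{2}
$$
For a finite class, the uniform law on the consistent classifiers therefore has movement at most $\log|\mathcal H|$. For an infinite class, an ordinary mistake bound is not enough. A learner that updates only after mistakes moves little, but it depends on the order of the examples and may record an early mistake forever. Lemma 1 does not apply to it.

## 5 The Least Cost of Binary Classification

Throughout this section, $0<\varepsilon\le1/32$.

### 5.1 Upper Bound with Littlestone Dimension

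Let $1\le L=\operatorname{Ldim}\mathcal H<\infty$. We attach to each nonempty subclass a short list of classifiers. As the subclass shrinks, the list also shrinks, apart from at most $L$ restarts.

For $V\subseteq\mathcal H$, $f:\mathcal X\to\{0,1\}$ and finite $A\subseteq\mathcal X$, write
$$
V[f,A]=\{h\in V:h=f\text{ on }A\}.
$$

**Definition 3 (Rank and list).** Fix an integer $k\ge1$. For $0\le r\le L+1$, let
$$
F_r(V)=\big\{f:\ \operatorname{Ldim}V[f,A]\ge r\ \text{ whenever }|A|\le k+L-r\big\}.
$$
We have $F_0(V)\supseteq V$ and $F_{L+1}(V)=\emptyset$. The *rank* $\rho(V)$ of a nonempty $V$ is the largest $r$ with $F_r(V)\ne\emptyset$. Its *list* is $F(V)=F_{\rho(V)}(V)$.

For example, if $V$ consists of infinitely many singletons, its list contains only the all-zero classifier.

**Lemma 2.** Let $\emptyset\ne V'\subseteq V\subseteq\mathcal H$.

1. We have $\rho(V')\le\rho(V)$. If the ranks are equal, then $F(V')\subseteq F(V)$.
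2. On any set of at most $k$ points, each $f\in F(V)$ agrees with some member of $V$.
3. We have $|F(V)|\le(k+L)^{L-\rho(V)}$.

*Proof.* Part 1 follows from $F_r(V')\subseteq F_r(V)$. Part 2 holds because a class of nonnegative dimension is nonempty. For part 3, put $r=\rho(V)$ and $q=k+L-r-1\ge0$.

*Step 1. For every classifier $g$, there is a set $A_g$ of at most $q$ points on which at most one member of $F(V)$ agrees with $g$.*

Since $g\notin F_{r+1}(V)$, there is a set $A_g$ with $|A_g|\le q$ such that $U=V[g,A_g]$ has dimension at most $r$. Suppose that $f\in F(V)$ agrees with $g$ on $A_g$. For every $x$, the set $A_g\cup\{x\}$ has at most $k+L-r$ points, so
$$
\operatorname{Ldim}\{h\in U:h(x)=f(x)\}=\operatorname{Ldim}V[f,A_g\cup\{x\}]\ge r .
$$
By (F), this determines $f(x)$ from $U$. Hence $f$ is unique.

*Step 2. We have $\operatorname{Ldim}F(V)\le L-r$.*

Otherwise $F(V)$ shatters a tree of depth $L-r+1\le k+L-r$. Every branch is realized by a member of $F_r(V)$, so the members of $V$ realizing that branch form a class of dimension at least $r$. Attach a shattered tree of depth $r$ below each branch. The resulting tree has depth $L+1$ and is shattered by $V$, a contradiction.

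*Step 3. For $j\ge0$, every $G\subseteq F(V)$ with $\operatorname{Ldim}G\le j$ has $|G|\le(q+1)^j$.*

This is clear for $j=0$. For $j\ge1$, use (F) to choose a classifier $g$ such that $\{f\in G:f(x)\ne g(x)\}$ has dimension at most $j-1$ for every $x$. By Step 1, all but at most one member of $G$ differ from $g$ somewhere on $A_g$. Induction gives
$$
|G|\le1+q(q+1)^{j-1}\le(q+1)^j .
$$

Steps 2 and 3 prove part 3, since $q+1\le k+L$. ∎

**Lemma 3.** For a realizable sample $T$, let $V_T$ be the set of members of $\mathcal H$ consistent with $T$. The order-free rule $Q_T=\mathrm{Unif}(F(V_T))$ is $0$-consistent and has movement at most $3L^2\log(k+L)$.

*Proof.* If $(x,y)\in T$, every member of $V_T$ labels $x$ by $y$. By Lemma 2(2), so does every member of $F(V_T)$.

Along a realizable sequence, $V_T$ decreases. The rank drops at most $L$ times, and each such step contributes at most $1$ to the movement. While the rank equals $r$, the lists are nested. By (2) and Lemma 2(3), these steps together contribute at most $(L-r)\log(k+L)$. The total is at most
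$$
L+\tfrac12L(L+1)\log(k+L)\le3L^2\log(k+L). \qquad ∎
$$

For proper algorithms, and later for a lower bound, we need three known results.

**Lemma 4.**

1. (Shelah's theorem; see Alon et al., 2019.) A class has infinite Littlestone dimension if and only if, for every $N$, there are points $x_1,\dots,x_N$ and members $h_1,\dots,h_N$ with $h_j(x_i)=\mathbb 1\{i\ge j\}$.
2. (Hanneke, Livni and Moran, 2021.) If a countable $0/1$ matrix $G$ does not contain such triangular submatrices of unbounded size, then
$$\inf_\pi\sup_x\mathbb E_{h\sim\pi}G(h,x)=\sup_\mu\inf_h\mathbb E_{x\sim\mu}G(h,x),$$
where $\pi$ and $\mu$ range over probability distributions.
3. (Haussler and Welzl, 1987; Blumer et al., 1989.) For a family of sets of VC dimension at most $L$ and any distribution $\mu$, some set of at most $C(L/\varepsilon)\log(1/\varepsilon)$ points meets every member of measure at least $\varepsilon/4$.

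**Theorem 2.** Let $1\le L=\operatorname{Ldim}\mathcal H<\infty$ and $M=3L^2\log(L+1)$. For $n\ge8M/\varepsilon$,
$$
\mathsf C_n(\mathcal H,\varepsilon)\le\frac{4M}{n\log(n\varepsilon/M)} .
$$
The same statement holds for $\mathsf C_n^{\rm pr}$ with $M=CL^2\log(L/\varepsilon)$.

*Proof.* For the first claim, apply Theorem 1 to the rule of Lemma 3 with $k=1$, defined arbitrarily on non-realizable samples. There are countably many samples and each list is finite, so the output space is countable.

For the second claim, let $k$ be the size bound in Lemma 4(3), rounded up. Let $f$ belong to one of the lists. The matrix $G(h,x)=\mathbb 1\{h(x)\ne f(x)\}$ is obtained from $\mathcal H$ by flipping the labels of some points. Its rows therefore have Littlestone dimension $L$.

Given $\mu$, apply Lemma 4(3) to the sets $\{h\ne f\}$. By Lemma 2(2), some $h\in\mathcal H$ agrees with $f$ on the resulting points, and hence $\mu(h\ne f)<\varepsilon/4$. Parts 1 and 2 of Lemma 4 now give a distribution $\pi_f$ on $\mathcal H$, depending only on $f$, such that
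$$
\pi_f\{h:h(x)\ne f(x)\}\le\varepsilon/2\qquad\text{for every }x .
$$

For a large enough $C$, the rule has movement at most $M/2$. Run the algorithm of Theorem 1 with accuracy $\varepsilon/2$, and replace its output $f$ by a draw from $\pi_f$. This adds at most $\varepsilon/2$ to the risk. It does not increase the cost, because applying a fixed Markov kernel cannot increase total variation. ∎

### 5.2 Lower Bound with VC Dimension

We next show that the gain cannot exceed one logarithm.

**Theorem 3.** Suppose that, for some example $(x_0,y_0)$, the class $\{h\in\mathcal H:h(x_0)=y_0\}$ shatters $s\ge1$ points. Then, for every $n$,
$$
\mathsf C_n(\mathcal H,\varepsilon)\ge\frac{s}{256\,n\log(e+n\varepsilon/s)} .
$$
Every non-degenerate class of VC dimension $d$ satisfies the assumption with $s=\max\{1,d-1\}$.

*Proof.* Let $x_1,\dots,x_s$ be the shattered points, and set
$$
u=\frac{n\varepsilon}s,\qquad\kappa=\frac1{32\log(e+u)},\qquad\beta=\frac{\kappa s}{8\varepsilon}.
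$$
Draw independent fair labels $y_1,\dots,y_s$. Independently, draw $(\mu_0,\dots,\mu_s)$ from the Dirichlet law with parameters $(\beta-s\kappa,\kappa,\dots,\kappa)$. The distribution $D$ that gives mass $\mu_j$ to $(x_j,y_j)$ is realizable. All expectations below include this random choice of $D$.

Fix an $\varepsilon$-accurate algorithm. For $j\ge1$, let $N_j$ count the occurrences of $x_j$ in the sample, and let $e_j=\mathbb 1\{W(x_j)\ne y_j\}$. Given the labels, the sample and $W$, the mean of $\mu_j$ is $(\kappa+N_j)/(\beta+n)$. Therefore
$$
\mathbb E[e_j(n\mu_j-N_j)]=\mathbb E[e_j(\kappa-\beta\mu_j)].
$$
Apply (1) to $\varphi(w,(x,y))=\mathbb 1\{x\ne x_0,\ w(x)\ne y\}$. Together with accuracy, this gives
$$
n\,\mathbb E\,\mathit{Opt}\ \ge\ \sum_{j=1}^s\mathbb E[e_j(n\mu_j-N_j)]\ \ge\ \kappa\sum_{j=1}^s\mathbb E e_j-\beta\varepsilon . \tag{3}
$$

An unseen label is a fair coin, so $\mathbb E e_j\ge\frac12\mathbb P(N_j=0)$. Moreover,
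$$
\mathbb P(N_j=0)=\prod_{t=0}^{n-1}\Big(1-\frac\kappa{\beta+t}\Big)\ge1-\frac\kappa\beta-\kappa\log\Big(1+\frac n\beta\Big).
$$
Here $\kappa/\beta=8\varepsilon/s\le1/4$. Since $n/\beta=8u/\kappa$ and $\kappa\le1/32$,
$$
\kappa\log\Big(1+\frac n\beta\Big)\le\kappa\log(e+u)+\kappa\log\frac8\kappa\le\frac{1+\log256}{32}<\frac14 .
$$
Thus $\mathbb E e_j\ge1/4$, and the right side of (3) is at least $\kappa s/8$. This proves the bound.

For the last assertion, non-degeneracy is exactly the assumption with $s=1$. If $d\ge2$, we may instead take $x_0$ from a shattered set of size $d$. ∎

**Corollary 1 (Finite classes).** For $N\ge3$ and $n\ge8\varepsilon^{-1}\log N$, up to universal constant factors,
$$
\sup_{|\mathcal H|\le N}\mathsf C_n(\mathcal H,\varepsilon)\ \asymp\ \sup_{|\mathcal H|\le N}\mathsf C^{\rm pr}_n(\mathcal H,\varepsilon)\ \asymp\ \frac{\log N}{n\log(n\varepsilon/\log N)} .
$$

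*Proof.* Theorem 1 and Remark 1 give the upper bound. For the lower bound, apply Theorem 3 to all labelings of $\lfloor\log_2N\rfloor$ points, with one further point whose label is fixed. ∎

### 5.3 Lower Bound for Infinite Littlestone Dimension

On a long enough chain of thresholds, an accurate classifier must change its behavior close to a training example. This reveals the example.

**Theorem 4.** If $\operatorname{Ldim}\mathcal H=\infty$, then $\mathsf C_n(\mathcal H,\varepsilon)\ge(1-2\varepsilon)/n$ for every $n$.

*Proof.* Fix an $\varepsilon$-accurate algorithm, a number $\gamma\in(0,1/2)$, an even integer $b\ge2$ and an integer $B\ge n+2$. By Lemma 4(1), $\mathcal H$ realizes the thresholds on an ordered set of $N$ points, with $N$ as large as we wish.

Color each subset of $n+2$ of these points as follows. Consider every way of choosing $n$ of its positions, ordering them and labeling them to form a sample. For each choice, record the probability that the output takes different values at the two remaining points, rounded down to a multiple of $1/B$. The number of colors does not depend on $N$. By Ramsey's theorem, for large $N$ there is a set $Y$ of $bB$ points all of whose $(n+2)$-subsets have the same color.

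Let $D$ be uniform on $Y$, with label $0$ on the first half and $1$ on the second. This distribution is realizable. Split $Y$ into $b$ consecutive blocks of size $B$. For a block $U$, let $\sigma_U$ be the fraction of its points that $W$ labels $1$. For blocks $U,U'$, let $\Delta(U,U')$ be the fraction of pairs in $U\times U'$ that $W$ labels differently. Expanding both sides shows that
$$
2(\sigma_U-\sigma_{U'})^2=2\Delta(U,U')-\Delta(U,U)-\Delta(U',U'). \tag{4}
$$

Condition on a sample of distinct points, and let $U,U'$ be adjacent blocks containing none of them. All pairs of distinct points in $U\cup U'$ have the same position relative to the sample. Their disagreement probabilities therefore lie in one interval $[c,c+1/B]$ with $0\le c\le1$. By (4),
$$
\mathbb E\big[(\sigma_U-\sigma_{U'})^2\mid S_n\big]\le\Big(c+\frac1B\Big)-c\Big(1-\frac1B\Big)\le\frac2B . \tag{5}
$$

Let $J(W)$ be the union of the first pair of adjacent blocks that maximizes $|\sigma_U-\sigma_{U'}|$. If $R(W)\le1/2-\gamma$, the averages of $\sigma_U$ over the two halves differ by at least $2\gamma$. The maximal jump is then at least $2\gamma/b$.

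Consequently, $J(W)$ can miss the sample only if the risk exceeds $1/2-\gamma$, or the sample has a repeated point, or a sample-free adjacent pair has a jump of at least $2\gamma/b$. By Markov's inequality, (5) and a union bound, this has probability at most
$$
\eta=\frac{\varepsilon}{1/2-\gamma}+\frac{n^2}{bB}+\frac{b^3}{2\gamma^2B}.
$$
Applying (1) to $\varphi(w,(x,y))=\mathbb 1\{x\in J(w)\}$ gives
$$
\mathit{Opt}(D,\mathcal A)\ge\frac{1-\eta}n-\frac2b .
$$
Take the supremum over $D$, and let $B\to\infty$, then $b\to\infty$, then $\gamma\to0$. ∎

### 5.4 Classification of the Rates

**Theorem 5 (Main theorem).** Fix $\varepsilon\in(0,1/32]$ and a class $\mathcal H$ of finite VC dimension. As $n\to\infty$, both $\mathsf C_n(\mathcal H,\varepsilon)$ and $\mathsf C^{\rm pr}_n(\mathcal H,\varepsilon)$ have the following order.

| Class $\mathcal H$ | Least transport cost |
|---|---|
| degenerate | $0$ |
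| non-degenerate, finite Littlestone dimension | $\Theta\big(1/(n\log n)\big)$ |
| infinite Littlestone dimension | $\Theta(1/n)$ |

In particular, $\mathcal H$ can be learned at cost $o(1/n)$ if and only if its Littlestone dimension is finite.

*Proof.* In a degenerate class, one example identifies the target. The algorithm that outputs it has an almost surely constant output under each realizable $D$, so its cost is zero.

The second row follows from Theorems 2 and 3.

The lower bound in the third row is Theorem 4. For the upper bound, finite VC dimension gives a proper $\varepsilon$-accurate algorithm with some fixed sample size $m$. Running it on the first $m$ examples costs at most $m/n$. ∎

**Remark 2.** Worst-case stability cannot certify the second row. Take two members of $\mathcal H$ that agree at $x_0$, with label $y_0$, and disagree at $x_1$. On the constant samples of $(x_1,0)$ and of $(x_1,1)$, an $\varepsilon$-accurate algorithm has output laws at distance at least $1-2\varepsilon$. Each sample is joined to the constant sample of $(x_0,y_0)$ by $n$ replacements that preserve realizability. Some replacement therefore moves the output law by at least $(1-2\varepsilon)/(2n)$.

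### 5.5 The Least Cost under Label Noise

Without realizability, the Littlestone dimension plays no role.

**Theorem 6.** Let $\mathcal H$ have VC dimension $1\le d<\infty$, and let $n\ge Cd/\varepsilon^2$. Among algorithms satisfying $\mathbb E R(W)\le\inf_{\mathcal H}R+\varepsilon$ for every distribution $D$,
$$
\frac{d}{162\,\varepsilon n}\le\inf_{\mathcal A}\sup_D\mathit{Opt}(D,\mathcal A)\le\frac{Cd}{\varepsilon n}.
$$
The upper bound is attained by a proper algorithm.

*Proof.* Enumerate $\mathcal H$, and let $W_m$ be the first empirical risk minimizer on $T_m$. If $\ell(W_{m-1},Z_m)\le\ell(W_m,Z_m)$, the last example cannot move $W_m$ ahead of $W_{m-1}$, so the two coincide. Hence
$$
\mathbb 1\{W_m\ne W_{m-1}\}=\ell(W_{m-1},Z_m)-\ell(W_m,Z_m).
$$
The classical bound $\mathbb E\sup_{\mathcal H}|R-R_{T_m}|\le C\sqrt{d/m}$ (Devroye and Lugosi, 2001) now gives, for $m\ge2$,
$$
\delta_m=\mathbb E R(W_{m-1})-\mathbb E R_{T_m}(W_m)\le C\sqrt{d/m}.
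$$
It also bounds the excess risk of $W_m$ by $C\sqrt{d/m}$. By Lemma 1, outputting $W_m$ costs at most $C\sqrt{dm}/n$. Taking $m$ of order $d/\varepsilon^2$ proves the upper bound.

For the lower bound, let $x$ be uniform on shattered points $x_1,\dots,x_d$, and let $\mathbb P(y=1\mid x_j)=\theta_j$. Draw the $\theta_j$ independently from $\mathrm{Beta}(a,a)$, with $a=1/(81\varepsilon^2)\ge1$. Put $v_j=2\theta_j-1$ and $s_j=2W(x_j)-1$.

We have $\mathbb E v_j^2=1/(2a+1)$ and $\mathbb E v_j^4\le3(\mathbb E v_j^2)^2$. Hölder's inequality gives $\mathbb E|v_j|\ge(6a+3)^{-1/2}\ge3\varepsilon$. The excess risk equals $\frac1{2d}\sum_j(|v_j|-s_jv_j)$, so accuracy implies $\sum_j\mathbb E[s_jv_j]\ge d\varepsilon$.

The function $\varphi(W,(x_j,y))=s_j(y-\theta_j)$ takes values in $[-1,1]$ and has mean zero on a fresh example. Let $N_j$ count the examples at $x_j$, and let $N_j^+$ count the positive ones. The posterior mean of $\theta_j$ is $(a+N_j^+)/(2a+N_j)$. By (1),
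$$
2n\,\mathbb E\,\mathit{Opt}\ge\sum_j\mathbb E\big[s_j(N_j^+-N_j\theta_j)\big]=a\sum_j\mathbb E[s_jv_j]\ge\frac d{81\varepsilon}. \qquad ∎
$$

**Remark 3.** Taking $m=n$ shows that empirical risk minimization with a fixed tie-breaking order has cost $O(\sqrt{d/n})$. This removes the logarithm from the VC bound in Theorem 6 of Zhang et al. for that algorithm. Their bound does need a restriction on the algorithm. A threshold on $\mathbb N$ whose position encodes the whole sample has cost at least $1-n/N$ when $D$ is uniform on $N$ examples.

## 6 Application: Interpolation with Lipschitz Losses

We return to a general metric and a $K$-Lipschitz loss, with $\mathcal H=\mathcal W$.

**Corollary 2.** Let $\mathcal W$ have diameter at most $\Delta$, and let $0<\varepsilon\le K\Delta$. Suppose that $\mathcal W$ is covered by $N\ge3$ balls of radius $\varepsilon/(2K)$, and put $M=\Delta\log N$. For $n\ge16KM/\varepsilon$,
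$$
\mathsf C_n^{\rm pr}(\mathcal W,\varepsilon)\le\frac{4M}{n\log\big(n\varepsilon/(2KM)\big)} .
$$

*Proof.* Let $Q_T$ be uniform on the centers whose loss is at most $\varepsilon/2$ on every example in $T$. For realizable $T$, this set contains the center nearest to a zero-loss hypothesis. It decreases as $T$ grows. By (2) and $\mathbb W_1\le\Delta\cdot\mathbb{TV}$, the movement is at most $M$. Apply Theorem 1 with $\alpha=\varepsilon/2$ and with $\varepsilon/2$ in place of $\varepsilon$. ∎

Consider a neural network with $p$ parameters in a Euclidean ball of radius $B$, and a loss that is $K$-Lipschitz in the parameters. Then $\log N\le p\log(1+4BK/\varepsilon)$. If some parameter vector has zero population loss, any fixed accuracy can be reached at transport cost $O(1/(n\log n))$. For an algorithm with $N$ possible outputs, the mutual information argument of Zhang et al. guarantees only $\Delta\sqrt{\log N/(2n)}$. Corollary 2 is an existence result: its algorithm is not efficient, and it makes no claim about gradient descent.

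## 7 Conclusions and Future Remarks

We determined the order of the least algorithmic transport cost for every VC class. In the realizable case, it falls below $1/n$ exactly when the class is online learnable, and for non-degenerate classes the gain is exactly one logarithm. Three questions remain open.

- *Dependence on the dimension.* The worst-case coefficient of $1/(n\log n)$ over classes of Littlestone dimension $L$ lies between order $L$ and order $L^2\log(L+1)$. An order-free consistent rule with movement $O(L)$ would close the gap.
- *Intermediate noise.* Theorems 5 and 6 treat the two extremes. We do not know which noise conditions preserve the logarithmic gain.
- *Efficient algorithms.* Theorem 1 is efficient whenever the rule can be sampled efficiently. It would be useful to identify natural infinite classes that admit such rules.
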